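# Tight Bounds on Detection Time in Partially Ordered Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete event system (DES) is weakly detectable if, along some trajectory, the observations eventually determine its current and all later states. The observer construction shows that fewer than $2^n$ observations suffice for a weakly detectable DES with $n$ states. Masopust proved that weak detectability is PSpace-complete even for deterministic finite automata whose only cycles are self-loops. We ask whether such simple systems can at least be detected sooner, and show that in the worst case they save only a constant factor. With three observable events and one unobservable event, they may need $\Omega(2^n)$ observations before the state is known even once. With two observable events the worst case for these systems is $\Theta(n^2)$, and with one it is $\Theta(n)$. The construction also shows that the worst-case length of a shortest word rejected by a binary $n$-state NFA, and of a shortest zero product of two nonnegative $n\times n$ matrices, is $\Theta(2^n)$.

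## 1 Introduction

Detectability, introduced by Shu, Lin and Ying [14] and extended by Shu and Lin [13], asks whether observations reveal the state of a discrete event system (DES). Its weak variants require this for some trajectory. They are verified on the observer, whose states are sets of states of the DES. Zhang [16] proved the weak variants PSpace-complete. Masopust [10] then looked for structural restrictions that make them easier. He considered partially ordered deterministic finite automata (poDFAs), in which every cycle is a self-loop, as the simplest deadlock-free systems. He showed that PSpace-completeness persists for poDFAs with three observable and two unobservable events. For DESs with a single observable event, Balun and Masopust [2] obtained NL-completeness.

These results rely on polynomial reductions, and so they do not tell us how much of the observer a simple system can need. We measure this by the *detection time*, the number of observations after which the state can be known for good. It is less than $2^n$ for every weakly detectable DES with $n$ states. PSpace-hardness is compatible with a much better bound for poDFAs over a fixed alphabet, such as $2^{\sqrt n}$ or $2^{n/2}$.

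The closest earlier bounds concern shortest words in automata. Ellul et al. [6] constructed NFAs over a fixed alphabet whose shortest rejected word has length $2^{\Omega(n)}$, with a small constant in the exponent. For words that are undefined from every state of an NFA, Ryzhikov [12] obtained length $2^n-1$ with $n$ letters, $2^{(n-4)/2}$ with three letters, and $2^{(n-2)/3}$ with two. Vorel [15] and de Bondt [4] gave exponential bounds for subset synchronization of deterministic automata with cycles over small alphabets. For self-loop deterministic partially ordered NFAs, Krötzsch et al. [9] showed that shortest rejected words can be exponentially long, but have polynomial length if the alphabet is fixed. Concerning running time, Balun et al. [3] showed that the strong exponential time hypothesis excludes time $O^*(2^{n/c})$, for every $c>2$, for opacity and NFA universality. We know of no earlier bound of order $2^n$ on any of these lengths over a fixed alphabet, even for automata with cycles.

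We show that the observer bound is optimal up to a constant factor for poDFAs with three observable events and one unobservable event (Theorem 11). The same holds for partially ordered NFAs with two events, both observable (Theorem 8). As consequences, we determine the order of growth of shortest rejected words and shortest zero products over two letters (Corollaries 9 and 10). On the other hand, the worst-case detection time of poDFAs with two observable events is quadratic (Theorem 12). All results are unconditional. The constant in $\Omega(2^n)$ is very small, and we do not optimize it.

## 2 Preliminaries and Definitions

A *nondeterministic finite automaton* (NFA) is a tuple $(Q,\Sigma,\delta,I,F)$ with states $Q$, events $\Sigma$, transition function $\delta\colon Q\times\Sigma\to2^Q$, initial states $I$, and marked states $F$. We extend $\delta$ to sets of states and to words. A word $w$ is *rejected* if $\delta(I,w)\cap F=\emptyset$. The NFA is a *DFA* if $|I|=1$ and $|\delta(q,x)|\le1$ for all $q$ and $x$. It is *partially ordered* if no two distinct states are reachable from each other. We then speak of a *poNFA* or a *poDFA*.

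A *DES* is an NFA $G=(Q,\Sigma,\delta,I)$ with the marked states omitted. Its alphabet is split into observable events $\Sigma_o$ and unobservable events, and the projection $P$ erases the latter. As in [10, 13], every DES satisfies two assumptions:

1. Every state has an outgoing transition.
2. No cycle consists only of unobservable transitions.

A *trajectory* is an infinite word labeling a path from an initial state. For $S\subseteq Q$ and $w\in\Sigma_o^*$, let $R(S,w)$ be the union of the sets $\delta(S,t)$ with $P(t)=w$. We call $R(I,w)$ the *estimate* after the observation $w$. The *observer* is the DFA of nonempty estimates, in which an event $x\in\Sigma_o$ leads from $R(I,w)$ to $R(I,wx)$.

The $i$th letter of a word $H$ is denoted by $H_i$. For a binary word $D$, $\operatorname{val}(D)$ is its value with the most significant bit first.

## 3 The Detection Time

We recall weak detectability and name the bound that appears in its definition.

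**Definition 1 (Weak detectability).** A DES is *weakly detectable* if there are a number $k\ge0$ and a trajectory such that $|R(I,P(t))|=1$ for every prefix $t$ of the trajectory with $|P(t)|\ge k$.

**Definition 2 (Detection time).** The *detection time* $\tau(G)$ of a weakly detectable DES $G$ is the least such $k$.

Call an estimate *settled* if it starts an infinite path of the observer that consists of singletons. Then $\tau(G)$ is the length of a shortest observation leading to a settled estimate. A shortest path repeats no estimate, which gives the following bound.

**Lemma 3.** *Every weakly detectable DES $G$ with $n$ states has $\tau(G)<2^n$.* ∎

Our exponential lower bounds hold already for the first singleton estimate. They therefore also apply to the waiting time in weak periodic detectability [13], which requires a singleton estimate only at bounded intervals.

## 4 A Counter with Zero Tests

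We use the classical idea of letting an NFA find errors in an encoded computation [11, 9]. Two obstacles arise here.

First, data cannot circulate in a partially ordered automaton. It must be entered again through the observations, and the automaton can object to the presence of a state in the estimate but not to its absence. Copying may thus turn zeros into ones.

Second, every auxiliary state costs a factor of two in the bound. We cannot afford even a clock of logarithmic size.

In this section, we design a counter that works under both restrictions.

### 4.1 The Program

Fix an odd number $N\ge9$, and let
$$r=\lceil\log_2N\rceil,\qquad L=N+r+3 .$$
There are two binary shift registers, $A$ with cells $A_1,\dots,A_L$ and $B$ with cells $B_1,\dots,B_r$. They support two operations.

- A *step* $\langle\alpha,\beta\rangle$, with $\alpha,\beta\in\{0,1\}$, changes the contents to $A_2\cdots A_L\alpha$ and $B_2\cdots B_r\beta$.
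- A *test* $[X]$, for a set $X$ of cells, passes if all cells of $X$ hold $0$. It changes nothing.

A *program* is a regular expression over steps and tests. An *execution* is a word of its language in which all tests pass when the word is performed. Unless stated otherwise, all cells initially hold $0$.

For a cell $z$, we write $\langle z,\beta\rangle$ for $[z]\langle0,\beta\rangle+\langle1,\beta\rangle$, and similarly in the second component. Such a *weak copy* writes any bit that is at least the content of $z$.

We use the sets
$$Z_k=\{A_{k+1},\dots,A_{k+r+1}\},\qquad Z=Z_{N+1},\qquad E=\{A_i\mid L-i\text{ is odd}\},$$
and the three subprograms

$$
\begin{aligned}
\mathsf{Init}={}&\langle1,0\rangle\langle1,0\rangle\big(\langle0,0\rangle\langle1,0\rangle\big)^*\,[E]\,\langle1,1\rangle\big([B_1]\langle0,1\rangle\big)^*\langle0,1\rangle\langle0,1\rangle\langle1,1\rangle\,[Z],\\[6pt]
\mathsf{Fast}={}&\big([A_{L-r}]\langle B_1,A_1\rangle\big)^*\,[A_{L-r}]\langle0,A_1\rangle\,\big([B_1]\langle1,A_1\rangle\big)^*\,[Z_{N+1-r}]\,\langle B_1,A_1\rangle^*\,[Z],\\[6pt]
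\mathsf{Slow}={}&[B_1,\dots,B_r]\,\langle A_1,0\rangle^*\,\langle1,1\rangle\big([B_1]\langle A_1,1\rangle\big)^*\,\langle0,1\rangle\\
&\Big([A_1,\dots,A_r]\langle1,1\rangle^*+\big([A_1]\langle1,1\rangle\big)^*\Big)\,[Z_1]\,\langle1,1\rangle\,\langle A_1,1\rangle^*\,[Z].
\end{aligned}
$$

The step $\langle0,A_1\rangle$ of $\mathsf{Fast}$ and the step $\langle0,1\rangle$ of $\mathsf{Slow}$ are called *clearing steps*. The whole program is
$$\Pi=\mathsf{Init}\,(\mathsf{Fast}+\mathsf{Slow})^*\,[A_2,\dots,A_{r+1}]\,\langle0,0\rangle^*\,[\text{all cells}]\,\langle0,0\rangle .$$
The form of this expression does not depend on $N$; only the tested sets do.

A word $H\in\{0,1\}^N$ is *admissible* if it starts with $1$ and has no factor $0^{r+1}$. It is *terminal* if it starts with $10^r$. For an admissible $H$ and $D\in\{0,1\}^r$, the *counter state* $(H,D)$ is the register content
$$A=H\,1\,0^{r+1}\,1,\qquad B=D .$$
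The factor $0^{r+1}$ is the *marker*. It occupies the cells of $Z$.

The counter has a high part $H$ and a low part $D$. The subprogram $\mathsf{Fast}$ rotates the word $BA$ and decrements $D$. The marker costs a factor of about $N$ in the number of counter states, but every rotation takes about $N$ steps, which repays the loss. When $D$ is zero, $\mathsf{Slow}$ rotates $A$ alone and decreases $H$. During this rotation $B$ holds no information, and it serves as a timer that prevents the creation of a second marker. The timer works as follows.

> **(T)** If $B=0^r$ and a step writes $1$ to $B$, this bit reaches $B_1$ after $r-1$ further steps. Hence an immediately following loop of the form $([B_1]\,\text{step})^*$ can be taken up to $r-1$ times, and no more.

Markers of logarithmic length go back to Gilbert's synchronizing codes [7]. To measure progress, we use generalized Fibonacci weights, as Kautz [8] did for words with bounded runs. Let $w_j=0$ for $j<0$, and let
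$$w_j=1+w_{j-1}+\dots+w_{j-r}\qquad(j\ge0).\tag{1}$$
The *potential* of a counter state is
$$\Psi(H,D)=2^r\sum_{i=1}^N H_i\,w_{N-i}+\operatorname{val}(D).$$
Changing zeros to ones preserves admissibility and does not decrease $\Psi$.

### 4.2 Analysis

We first determine the effect of each subprogram.

**Lemma 4.** *The program $\mathsf{Init}$ has an execution, and every execution ends in the counter state $(1010\cdots101,\,1^r)$.*

*Proof.* Before the test $[E]$, the word written to $A$ is $11(01)^k$ for some $k$. Among the bits written at an odd distance from the last one, only the very first is $1$. Thus $[E]$ passes if and only if this bit has left $A$, that is, $2k+1\ge L$.

By (T), the remaining steps write $10^j1$ to $A$, where $j$ can be any number with $2\le j\le r+1$. The test $[Z]$ passes if and only if $j=r+1$. The first $N$ cells of $A$ then hold a suffix of $1(01)^k$ of odd length, and $B$ holds only ones. ∎

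**Lemma 5.** *Every execution of $\mathsf{Fast}$ from a counter state $(H,D)$ has at least $L$ steps and ends in a counter state of potential at least $\Psi(H,D)-1$. If $D\ne0^r$, some execution keeps $H$ and decreases $\operatorname{val}(D)$ by one.*

*Proof.* After $j\le r$ steps, the cell $A_{L-r}$ holds the original content of $A_{L-r+j}$. This is $0$ for $j<r$ and $1$ for $j=r$. The clearing step is therefore the $i$th step for some $i\le r$.

After $r$ steps, $B_1$ holds a weak copy of $H_1=1$. Hence the test $[Z_{N+1-r}]$ is reached after at most $r$ steps. After fewer than $r$ steps, the tested cells include the $1$ that follows $H$. The test thus takes place after exactly $r$ steps.

Let $D'$ be the word written to $A$ in these $r$ steps. For $k<i$ we have $D'_k\ge D_k$. For $k>i$ we have $D_k=0$ and $D'_k=1$. Consequently,
$$\operatorname{val}(D')\ge\operatorname{val}(D)-2^{r-i}+(2^{r-i}-1)=\operatorname{val}(D)-1 .$$

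From then on, $BA$ is a rotation of a word that is bitwise at least $D'H10^{r+1}1$. In this cyclic word, $D'$ has length $r$ and lies between two ones, and $H$ is admissible. The only place where $0^{r+1}$ can occur is therefore the marker. The final test $[Z]$ implies that the marker is intact and that the number of steps is a positive multiple of $L+r$. The result is a counter state whose parts are bitwise at least $H$ and $D'$.

For the second claim, let $i$ be the position of the last $1$ of $D$, make all copies exact, and stop after $L+r$ steps. ∎

**Lemma 6.** *Let $(H,D)$ be a counter state with $H$ not terminal. Every execution of $\mathsf{Slow}$ from $(H,D)$ has at least $L$ steps and ends in a counter state of potential at least $\Psi(H,D)-1$. If $D=0^r$, some execution makes $H$ lexicographically smaller.*

*Proof.* View $A$ as a cyclic tape with positions $1,\dots,L$, initially holding $H10^{r+1}1$. The $t$th step overwrites position $t$ modulo $L$. The marker occupies positions $N+2,\dots,L-1$. Let $p$ be the position overwritten by the clearing step. No other position ever changes from $1$ to $0$.

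By (T), one of the positions $p-r,\dots,p-1$ is set to $1$ before the clearing step. The step after the clearing step sets position $p+1$ to $1$. From then on, no occurrence of $0^{r+1}$ contains $p$. Every such occurrence was therefore present at the start, and so it is the marker.

The test $[Z_1]$ may also come directly after the clearing step. In that case, position $p$ is in the cell $A_L\notin Z_1$, and again the tested positions must be those of the marker. We obtain three facts:

- the last position overwritten before $[Z_1]$ is $N$;
- by the test $[Z]$, the total number of steps is a positive multiple of $L$;
- $p$ is not in the marker, and no $1$ is ever written to the marker.

All steps between the clearing step and $[Z_1]$ write ones. If $p=N+1$, they would overwrite the marker. If $p=L$, one of the marker positions $L-r,\dots,L-1$ would have been set to $1$. Hence $1\le p\le N$, and these steps overwrite exactly the positions $p+1,\dots,N$. In either alternative of the program, the tests give
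$$H_k=0\quad\text{for } p<k\le\min(p+r,N).\tag{2}$$
Since $H$ is not terminal, (2) implies $p\ge2$.

Let $H'$ be the final content of positions $1,\dots,N$. It starts with $1$ and has no factor $0^{r+1}$, so it is admissible. Passing from $H$ to $H'$ loses at most the weight $w_{N-p}$. By (1), the positions in (2) gain the total weight $w_{N-p}-1$.

The first test forces $D=0^r$. At least $r+3$ steps follow $[Z_1]$, and they all write $1$ to $B$. The result is thus the counter state $(H',1^r)$, and
$$\Psi(H',1^r)\ge\Psi(H,0^r)-2^r+(2^r-1)=\Psi(H,D)-1 .$$

For the second claim, choose the least $p\ge2$ that satisfies $H_p=1$ and (2). It exists because the position of the last $1$ of $H$ qualifies. Let $p'<p$ be the position of the preceding $1$. There are at most $r-1$ zeros between $p'$ and $p$, since otherwise either $p'=1$ and $H$ is terminal, or $p'$ contradicts the choice of $p$.

Make all copies exact, start the timer at $p'$, and clear $p$. Use the first alternative if $p+r\le N$ and the second otherwise. After $L$ steps, this execution has replaced $H$ by $H_1\cdots H_{p-1}01^{N-p}$. ∎

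We now show that the program needs a constant fraction of $2^{L+r}$ steps, where $L+r$ is the number of cells.

**Theorem 7.** *The program $\Pi$ has an execution, and every execution has at least $2^{L+r-9}$ steps.*

*Proof.* By Lemma 4 and the second claims of Lemmas 5 and 6, we can decrease the word $HD$ lexicographically until $H$ is terminal. Then $[A_2,\dots,A_{r+1}]$ passes and the registers can be emptied. Hence an execution exists.

For $j\ge1$, equation (1) gives $w_j=2w_{j-1}-w_{j-r-1}$. Therefore $w_j\le2^j$ and
$$\frac{w_j}{2^j}\ge\frac{w_{j-1}}{2^{j-1}}-2^{-r-1}.$$
Since $w_0=1$ and $N\le2^r$, we get $w_j\ge2^{j-1}$ for $0\le j\le N$.

The counter state after $\mathsf{Init}$ has $H_1=H_3=1$, so its potential is at least $2^r(w_{N-1}+2^{N-4})$. A counter state with terminal $H$ has potential less than $2^r(w_{N-1}+2^{N-r-1})$. As $r\ge4$, the difference exceeds $2^{N+r-5}$.

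Consider any execution of $\Pi$. Until $H$ first becomes terminal, Lemmas 5 and 6 apply to every round of $\mathsf{Fast}+\mathsf{Slow}$, and the loop cannot be left. There are thus at least $2^{N+r-5}$ rounds, each with at least $L>2^{r-1}$ steps. This gives at least $2^{N+2r-6}=2^{L+r-9}$ steps. ∎

## 5 Exponential Detection Time

We turn $\Pi$ into a DES with one state per cell and a bounded number of other states. Here and below, *bounded* means bounded by a constant independent of $N$.

**Theorem 8.** *There is $\gamma>0$ such that, for every sufficiently large $n$, some $n$-state poNFA over $\{0,1\}$, with both events observable, is weakly detectable, but no observation shorter than $\gamma2^n$ has a singleton estimate.*

*Proof.* We first rewrite $\Pi$ as a list of instructions acting on sets. Take an NFA without $\varepsilon$-transitions for the regular expression $\Pi$, with a bounded set $C$ of *control states* and one initial state $c_0$. Let $V$ consist of $C$ and all cells. A *configuration* is a subset of $V$; it lists the current control state and the cells that hold $1$.

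Define a partial map $\sigma$ on $V$ by $\sigma(A_i)=A_{i-1}$ and $\sigma(B_i)=B_{i-1}$ for $i>1$. An *instruction* is a pair $(X,Y)$ of subsets of $V$. It is *enabled* in a configuration $S$ if $S\cap X=\emptyset$, and it then leads to $\sigma(S)\cup Y$.

Consider a path from $c$ to $c'$ labeled by zero or more tests followed by one step $\langle\alpha,\beta\rangle$. It gives the instruction $(X,Y)$ in which

- $X$ consists of the tested cells and of $C\setminus\{c\}$;
- $Y$ consists of $c'$, of $A_L$ if $\alpha=1$, and of $B_r$ if $\beta=1$.

If $c'$ is marked, we also add the instruction $(X,Y\setminus\{c'\})$. The program has boundedly many tests, so there are boundedly many instructions. Number them $(X_j,Y_j)$ for $0\le j<K$, with $Y_{K-1}\ne\emptyset$.

Starting from $\{c_0\}$, the control state disappears only when an execution of $\Pi$ is completed, and then all cells hold $0$. By Theorem 7, the configuration $\emptyset$ is reachable from $\{c_0\}$, and reaching it takes at least $T=2^{L+r-9}$ instructions.

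We now construct the poNFA $G$. It has the states of $V$, two states $s$ and $\bot$, and the states $d_j,e_j,f_j$ for $0\le j<K$. For $S\subseteq V$, let
$$\widehat S=\bigcup_{v\in S}\big(\{v,f_{K-1}\}\cup\{e_j\mid v\in X_j\}\big).$$
The initial states are $I=\{s,d_0\}\cup\widehat{\{c_0\}}$, and the transitions are as follows.

| State | Successors under $0$ | Successors under $1$ |
|---|---|---|
| $s$ | $s$ | $s,\ d_0$ |
| $d_j$ | $d_{j+1}$ if $j<K-1$ | $\widehat{Y_j}$ |
| $v\in V$ | $v$ | $\widehat{\sigma(\{v\})}$ |
| $e_j$ | $e_{j-1}$ if $j>0$ | $\bot$ if $j=0$ |
| $f_j$ | $f_{j-1}$ if $j>0$, and $\bot$ if $j=0$ | none |
| $\bot$ | $\bot$ | $\bot$ |

Every state has an outgoing transition. List the states in the following order: $s$, the states $d_j$ by increasing index, $V$ in the direction of $\sigma$, the states $e_j$ and $f_j$ by decreasing index, and $\bot$. Every transition is a self-loop or leads forward in this list, and hence $G$ is partially ordered.

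We encode instruction $j$ by the word $0^j1$. For $j<K$, the table shows that this word takes the estimate $\{s,d_0\}\cup\widehat S$ to
$$\{s,d_0\}\cup\widehat{\sigma(S)\cup Y_j},\tag{3}$$
with $\bot$ added if and only if $e_j\in\widehat S$. The latter happens exactly if instruction $j$ is not enabled in $S$. Moreover, if $S\ne\emptyset$, then $S$ stays in the estimate while zeros are read, and $0^K$ leads from $f_{K-1}$ to $\bot$.

Every estimate contains $s$, so the only possible singleton estimate is $\{s\}$. Once $\bot$ enters the estimate, it never leaves. An observation with estimate $\{s\}$ must therefore begin with the codes of a sequence of enabled instructions leading from $\{c_0\}$ to $\emptyset$. Its length is at least $T$.

Conversely, the codes of such a sequence lead to the estimate $\{s,d_0\}$. Then $0^K$ leads to $\{s\}$, and further zeros keep this estimate. Hence $G$ is weakly detectable.

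The DES $G$ has $L+r+O(1)$ states, and increasing $N$ by two increases $L+r$ by at most four. For every large $n$, we can thus choose $N$ such that $G$ has at most $n$ states and $L+r\ge n-O(1)$. We pad $G$ to $n$ states with unreachable states having a self-loop. Then $T\ge\gamma2^n$ for a constant $\gamma>0$. ∎

In the next two statements, the subset construction gives the matching upper bound $2^n-1$.

**Corollary 9.** *There are non-universal $n$-state poNFAs over $\{0,1\}$, with one initial state, whose shortest rejected word has length $\Omega(2^n)$.*

*Proof.* Add to $G$ a state $\iota$ with $\delta(\iota,x)=\delta(I,x)$ for $x\in\{0,1\}$, and make it the only initial state. Mark all states except $s$. A word is rejected if and only if its estimate in $G$ is $\{s\}$. ∎

**Corollary 10.** *There are pairs of $n\times n$ matrices with entries in $\{0,1\}$ that have a zero product, and whose shortest zero product has length $\Omega(2^n)$.*

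*Proof.* The matrices are the transition matrices of a binary NFA, which now has cycles. Zero products correspond to words $w$ with $\delta(Q,w)=\emptyset$.

Add the *restart* instruction $(\emptyset,\{c_0\})$ to the list and construct $G$ as before, giving the padding states no transitions. Write $J(S)=\{d_0\}\cup\widehat S$ and $J_0=J(\{c_0\})$. Add the transitions $(d_j,1,d_0)$ for all $j$. Delete $s$ and $\bot$, redirecting the transitions from $e_0$ and $f_0$ into $\bot$ to all states of $J_0$. As in (3), the code of an enabled instruction $j$ takes $J(S)$ to $J(\sigma(S)\cup Y_j)$.

The event $1$ takes $Q$ to a set of the form $J(S)$. The code of the restart then makes $c_0$ the only control state, with arbitrary register contents. Every execution of $\mathsf{Init}$ from empty registers overwrites both registers before its first test. We can therefore follow an execution of $\Pi$ and reach $J(\emptyset)=\{d_0\}$. Finally, $0^K$ leads to $\emptyset$.

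For the lower bound, let $w$ be a shortest word with $\delta(J_0,w)=\emptyset$. No nonempty prefix of $w$ leads from $J_0$ to a superset of $J_0$, since the rest of $w$ would be a shorter such word. Thus, while the configuration is nonempty, $w$ uses no restart, no disabled instruction, and no factor $0^K$. Hence $|w|\ge T$. Every word that takes $Q$ to $\emptyset$ also takes $J_0$ to $\emptyset$, so it is at least as long. ∎

### 5.1 Deterministic Systems

Nondeterministic choices can be replaced by unobservable transitions [10], and one unobservable event suffices for this purpose [1]. Doing so separately at every state would add too many states. In our automaton, however, the new states can be shared.

**Theorem 11.** *There is $\gamma'>0$ such that, for every sufficiently large $n$, some $n$-state poDFA with three observable events and one unobservable event is weakly detectable, but no observation shorter than $\gamma'2^n$ has a singleton estimate.*

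*Proof.* Take the unpadded poNFA $G$ of Theorem 8, with the single initial state $\iota$ of Corollary 9. Call the following transitions *extra*:

- all transitions from $\iota$;
- the transition $(s,1,d_0)$;
- all transitions under $1$ from the states $d_j$;
- all transitions from $V$ to the states $e_j$ and $f_j$.

No extra transition is a self-loop, and the remaining transitions are deterministic.

For a state $q$, let $\Lambda(q)$ be the set of pairs $(x,t)$ such that $(q,x,t)$ is extra. For $q\in V$, it is a subset of the fixed set $\{1\}\times\{e_0,\dots,e_{K-1},f_{K-1}\}$. There are boundedly many other states, and each has boundedly many transitions. Hence there are boundedly many different sets $\Lambda(q)$, each of bounded size.

We construct $G'$ over $\{0,1,\diamond,u\}$, with $u$ unobservable. Remove the extra transitions. For every nonempty set $\Lambda=\{(x_1,t_1),\dots,(x_h,t_h)\}$ that occurs, add auxiliary states $g_1,\dots,g_h$ and the transitions

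- $(q,u,g_1)$ for every $q$ with $\Lambda(q)=\Lambda$;
- $(g_i,u,g_{i+1})$ for $i<h$;
- $(g_i,x_i,t_i)$ for $i\le h$.

Finally, add a state $\top$ with self-loops under $0,1,\diamond$, the transition $(s,\diamond,\top)$, and the transitions $(q,\diamond,\bot)$ for all states $q\notin\{s,\iota\}$ of $G$.

The result is a deadlock-free DFA with $L+r+O(1)$ states and no unobservable cycle. A path that leaves a state of $G$ through auxiliary states and returns to a state of $G$ corresponds to one extra transition. A cycle of $G'$ through distinct states would therefore give such a cycle in $G$. Thus $G'$ is a poDFA.

The initial estimate contains $\iota$ and auxiliary states, and no observation starts with $\diamond$. After a nonempty $w\in\{0,1\}^*$, the estimate of $G'$ consists of the estimate of $G$ and the auxiliary states of its elements. It contains $s$ and the auxiliary state of $s$, so it is not a singleton.

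After $w\diamond w'$, for any observation $w'$, the estimate is $\{\top\}$ if the estimate of $G$ after $w$ is $\{s\}$, and it is $\{\top,\bot\}$ otherwise. By the proof of Theorem 8, $G'$ is weakly detectable and every singleton estimate needs more than $T$ observations. We choose $N$ and pad as before. ∎

In particular, an algorithm that explores the observer from its initial state, one event at a time, must generate $\Omega(2^n)$ estimates of $G'$ before it finds a singleton. This holds for every search order and every pruning rule, including pruning by antichains [5].

## 6 Detection Time with Fewer Events

The unobservable event in Theorem 11 is necessary, since otherwise every nonempty estimate of a DFA is a singleton. We now show that the third observable event is necessary as well.

**Theorem 12.** *The largest detection time of a weakly detectable $n$-state poDFA is $\Theta(n)$ with one observable event and $\Theta(n^2)$ with two. The upper bounds hold for any number of unobservable events, and the lower bounds need only one.*

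*Proof.* A path in a poDFA changes its state at most $n-1$ times. A path with observation $x^k$, where $x\in\Sigma_o$ and $k\ge n$, therefore uses a self-loop under $x$, which can be repeated or omitted. Hence
$$R(S,x^k)=R(S,x^n)\quad\text{for all }S\subseteq Q\text{ and }k\ge n.\tag{4}$$
For one observable event, this gives $\tau(G)\le n$.

Let $\Sigma_o=\{0,1\}$, and let $w$ be a shortest observation leading to a settled estimate $\{q\}$. Split $w$ into maximal blocks of equal events. By (4), each block has length at most $n$.

Call a state *persistent* if it has self-loops under both $0$ and $1$. A persistent state that enters an estimate along $w$ stays there, so it must be $q$. The state $q$ has no unobservable transition, because $\{q\}$ is an estimate. By determinism, if $q$ is persistent, then it cannot be left.

Suppose that $w$ has more than $2n$ blocks, and let $w'$ consist of the first $2n$ of them. A path with observation $w'$ that avoids persistent states changes its state within each of the $n$ disjoint pairs of consecutive blocks, which is impossible. So every path from the initial state with observation $w'$ visits a persistent state, and hence ends in $q$. Then $R(I,w')=\{q\}$, contradicting the choice of $w$. Thus $\tau(G)\le2n^2$.

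For the linear lower bound, take the states $p_0,\dots,p_k$ with $p_0$ initial. Add a self-loop under $0$ at $p_k$, and the transitions $(p_i,0,p_{i+1})$ and $(p_i,u,p_k)$ for $i<k$. The estimate after $0^i$ is $\{p_i,p_k\}$ for $i\le k$, so the detection time is $k$.

For the quadratic lower bound, take the $2k+3$ states $p_0,\dots,p_k,g,t_1,\dots,t_k,\bot$ with $p_0$ initial. The states $p_k$ and $\bot$ have self-loops under $0$ and $1$. The other transitions are

- $(p_i,0,p_i)$, $(p_i,1,p_{i+1})$, and $(p_i,u,g)$ for $i<k$;
- $(g,1,t_1)$;
- $(t_j,0,t_{j+1})$ for $j<k$, and $(t_j,1,\bot)$ for $j\le k$.

Every estimate contains some $p_i$, and it also contains $g$ if $i<k$. The only possible singleton is therefore $\{p_k\}$. Reaching it requires $k$ ones, each of which puts $t_1$ into the estimate. Each of these ones must be followed by $k$ zeros to remove the states $t_j$ without reaching $\bot$. The observation $(10^k)^k$ does lead to the settled estimate $\{p_k\}$, and so the detection time is $k(k+1)$. ∎

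## 7 Conclusions

We determined the worst-case detection time of weakly detectable poDFAs with at least one unobservable event. It is $\Theta(n)$ for one observable event, $\Theta(n^2)$ for two, and $\Theta(2^n)$ for three or more. Determinism, the absence of non-trivial cycles, and an alphabet of four events thus improve the observer bound by no more than a constant factor, even when imposed together.

These bounds concern observations and the exploration of the observer. They do not rule out faster verification by other methods. We also leave open whether the detection time can be $\Omega(2^n)$ for binary DESs with deterministic transitions, several initial states, and no unobservable events.
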